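# Recycling the Error Budget Across Layers: A Uniform Improvement of the p-filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-filter of Ramdas, Barber, Wainwright and Jordan controls the false discovery rate (FDR) in several partitions, or layers, of a set of hypotheses. Each layer pays for all of its hypotheses, including those that other layers have ruled out. We construct a *recycled p-filter*, which transfers this unused error budget to the survivors. It retains every discovery of the p-filter on every data set. For monotone group $p$-values, it has the same finite-sample guarantee in every layer, under the independence assumptions that permit adaptivity in the original theorem. When the signals lie in a few groups that Fisher's test can detect, it asymptotically matches an oracle that is told these groups. In a Gaussian example, this lowers the signal strength needed for full power from order $\sqrt{\log n}$ to any divergent sequence. With Simes group $p$-values a small loss of level remains, and for two layers we show that it is unavoidable up to a factor $(1-\alpha)^2$. We also extend null-proportion adaptivity to overlapping groups, with an offset that cannot be reduced.

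## 1. Introduction

Since the work of Benjamini and Hochberg [3], the FDR has been the usual error criterion in large-scale testing. It is often wanted at several resolutions at once, such as variants and genes, or voxels and brain regions. The p-filter, introduced by Barber and Ramdas [1] and generalized by Ramdas, Barber, Wainwright and Jordan [22], returns one consistent set of discoveries with FDR control in any number of layers. The main theorem of the latter paper [22, Theorem 3.1] covers four settings:

- (a) independent $p$-values, with Simes group $p$-values and adaptivity;
- (b) positive dependence, with Simes group $p$-values;
- (c) arbitrary dependence, with reshaped thresholds;
- (d) independent groups, with both reshaping and adaptivity.

In the p-filter, additional layers can only remove discoveries. If the finest partition is one of the layers, the method never finds a hypothesis that the corresponding adaptive Benjamini–Hochberg (BH) procedure would miss. As Katsevich and Sabatti [18] observed, the false discoveries in a layer are estimated from that layer's threshold alone. A hypothesis whose group has been discarded therefore keeps its full share of the error budget.

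Reclaiming this share is delicate for two reasons. The groups are discarded on the basis of the same $p$-values that are then tested. The resulting procedure is also not monotone, because a smaller $p$-value may admit a new group and dilute the budget of the others. We show that the share can nevertheless be reclaimed, with exact FDR control and without losing any discovery of the p-filter.

**Organization.** Section 2 gives an example and lists our contributions. Section 3 defines the procedure and states its guarantees. Section 4 presents three lemmas, from which Section 5 derives the main theorem. The lemmas are proved in Section 6, and the results on power and sharpness in Section 7. We credit the ideas we use where they appear, and discuss other related work in Section 8.

## 2. An example, and our contributions

Arrange $n$ hypotheses in a $\sqrt n\times\sqrt n$ grid, where $n$ is the eighth power of an even integer. The non-nulls form a checkerboard inside an unknown $n^{3/8}\times n^{3/8}$ block. We observe $P_i=1-\Phi(X_i)$, where the $X_i$ are independent normal variables of unit variance, with mean $\mu$ for non-nulls and mean zero for nulls. We want FDR control for cells, for rows and for columns.

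The rows and columns that meet the block are easy to identify, even for constant $\mu$. Someone who knew them could run adaptive BH on the block alone, where half of the hypotheses are non-null. This would find nearly all the signals as soon as $\mu\to\infty$. The p-filter spreads its cell-level budget over the entire grid. Its cell threshold is $O_P(n^{-1/4})$, and its power tends to zero even when $\mu^2=\frac25\log n$.

For a cell outside the selected rows and columns, we can ask how small its $p$-value would have had to be for the cell to survive. The answer bounds that cell's contribution to the FDR, and the bound is typically far below its share of the budget. Our procedure gives the difference to cells that survive regardless of their own $p$-values.

### Our contributions

1. **A uniform improvement.** Theorem 1 strengthens parts (a) and (d) of [22, Theorem 3.1] for monotone group $p$-values. The same FDR bounds hold for a procedure whose discoveries always contain those of the p-filter. Prior and penalty weights, incomplete and non-nested partitions, and both forms of internal consistency are allowed.

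2. **Oracle power.** Theorem 2 gives conditions under which the procedure also contains the discoveries of adaptive BH run on the true active region, at nearly the full level. In the example, the limiting power rises from zero to one.

3. **A lower bound.** With Simes $p$-values, the oracle is matched at a level slightly below $\alpha$. For two layers, every valid procedure that contains the p-filter must lose at least $(1-\alpha)^2$ times as much in the worst case.

4. **Adaptivity with overlapping groups.** The proof of part (a) in [22] requires disjoint groups. Read literally for overlapping groups, that statement is false (Proposition 1). We prove it with a corrected estimator and show that the correction is sharp.

## 3. FDR control with recycling across partitions

### 3.1. Assumptions on the layers and the $p$-values

Let $P\in[0,1]^n$ be the base $p$-values. Null $p$-values are *super-uniform*, meaning that $\Pr\{P_i\le t\}\le t$ for all $t\ge0$. We call the base $p$-values *independent* if the nulls are independent of one another and of the non-nulls. We write $\preceq$ for the coordinatewise order, and $P^{A\to c}$ for $P$ with its coordinates in $A$ set to $c$. We use the convention $0/0=0$.

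There are $M$ layers, and we omit the layer index when only one is under discussion. A layer consists of nonempty groups $A_1,\dots,A_G\subseteq[n]$, which may overlap and need not cover $[n]$. It has a level $\alpha\in(0,1)$, penalty weights $u_g>0$ and prior weights $w_g>0$. The products $a_g=u_gw_g$ sum to $G$. A group is null if all its members are null, and

$$
\mathrm{FDR}_u=\mathbb E\left[\frac{\sum_{g\text{ null}}u_g\mathbf 1\{g\text{ rejected}\}}{\sum_g u_g\mathbf 1\{g\text{ rejected}\}}\right].
$$

The group $p$-values are $Q_g=T_g(P_{A_g})$, where $T_g\ge0$ is Borel and coordinatewise nondecreasing, and $Q_g$ is super-uniform for null $g$. One example is the weighted Simes $p$-value [23]. Given $v_i>0$ summing to $n_g=|A_g|$ over the group, it is the minimum over $r$ of $n_g/r$ times the $r$th smallest ratio $P_i/v_i$.

Each layer also has a shape function $\gamma$. This is either the identity or a *reshaping function* $\beta(k)=\int_{[0,k]}x\,d\nu(x)$, where $\nu$ is a probability measure [5]. We consider three types of layer, named after the corresponding parts of [22, Theorem 3.1]. Different layers may have different types.

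- **(A)** The base $p$-values are independent, the $Q_g$ are weighted Simes $p$-values, and $\gamma(k)=k$.
- **(C)** The dependence is arbitrary, and $\gamma=\beta$.
- **(D)** The groups are disjoint, $P_{A_g}$ is independent of the remaining coordinates $P_{-A_g}$ for each null $g$, and $\gamma=\beta$.

A layer of type (A) or (D) may be *adaptive* [24]. In that case we fix $\lambda\in(0,1)$ and put

$$
I_g=\frac{\mathbf 1\{Q_g>\lambda\}}{1-\lambda},\qquad
\delta=\frac{\Delta}{1-\lambda},\qquad
\Delta=\max_{i\in[n]}\sum_{g:\,i\in A_g}a_g .
$$

In a non-adaptive layer we put $\lambda=1$, $I_g=1$ and $\delta=0$. In both cases, let

$$
N=\delta+\sum_g a_gI_g. \tag{3.1}
$$

For disjoint groups, $\Delta=\max_g a_g$, and $N/G$ is the null-proportion estimator of [22].

### 3.2. Specifying the recycled p-filter

**Filters.** We use the construction of [1, 22] several times, so we state it for general thresholds. Give each group a nondecreasing threshold function $\theta_g$, and consider a vector $k\in[0,\infty)^M$.

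- A group $g$ in layer $m$ *passes* if $Q_g\le\theta_g(k^{(m)})$.
- A hypothesis is *selected* if, in each layer that covers it, at least one of its groups passes (weak consistency) or all of its groups pass (strong consistency). One of these two conventions is fixed throughout.
- A group is *selected* if it passes and contains a selected hypothesis.

Let $R^{(m)}(k)$ be the total penalty weight selected in layer $m$. Call $k$ *feasible* if $R(k)\succeq k$.

The map $R$ is nondecreasing and takes finitely many values. Starting from the total penalty weights, the iteration $k\leftarrow R(k)$ decreases and stays above every feasible vector. It therefore stops at the greatest feasible vector, which satisfies $R(k)=k$. This is the *output vector*, and the filter rejects what is selected there. Its rejections are internally consistent by construction.

The definitions give the following comparison principle.

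> **(F)** Let $k$ be feasible for one filter. Suppose that a second filter uses the same layers, or some of them, and that each of its groups passes at $k$ whenever it does so in the first filter. Then $k$, restricted to those layers, is feasible for the second filter. The second output vector is thus at least $k$, and the second filter rejects every hypothesis, and every one of its groups, that the first selects at $k$.

The **p-filter** has thresholds

$$
\theta_g(k)=\min\{\lambda,\;w_g\alpha\gamma(k)/N\}. \tag{3.2}
$$

Denote its output vector by $\hat k$ and its rejected hypotheses by $\hat S$. In [22] the search is also restricted to $k\le G$. Dropping this restriction can only add discoveries.

**The screen.** Before seeing the data, designate some layers as *screening layers*. The coarsest layers are the natural choice. Give each a constant $\zeta\in(0,1]$, which may simply be one. The *screen* is the p-filter run on these layers alone, with output vector $\bar k$ and rejected hypotheses $\bar S$. Its *core* is

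$$
C=\big\{i:\ Q_h\le\min\{\theta_h(\bar k),\zeta\}\text{ for every screening group }h\text{ containing }i\big\}\subseteq\bar S .
$$

By (F), lowering $p$-values can only increase $\hat k$ and $\bar k$, and can only enlarge $\hat S$, $\bar S$ and $C$. A group in any layer is a *core group* if $A_g\subseteq C$.

**Donors and recipients.** A *target layer* is a non-screening layer of type (A) or (D) whose groups are disjoint. A group in a target layer is

- a *donor* if $A_g\cap\bar S(P)=\emptyset$;
- a *recipient* if $A_g\subseteq C(P^{A_g\to1})$.

Other layers have neither donors nor recipients. Every recipient is a core group, and whether $g$ is a recipient depends only on $P_{-A_g}$.

For $x\in[0,1]^{A_g}$, let $P\wedge x$ denote $P$ with $P_i$ replaced by $\min\{P_i,x_i\}$ for $i\in A_g$. For a donor $g$, define

$$
b_g=\sup\{T_g(x):A_g\cap\bar S(P\wedge x)\ne\emptyset\},\qquad
K_g=\min_{h\in[G]}\hat k\big(P^{A_g\cup A_h\to1}\big), \tag{3.3}
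$$

where $\sup\emptyset=0$ and $\hat k$ is the coordinate for the layer of $g$. Thus $b_g$ bounds the $p$-value with which $g$ could have survived the screen. The quantity $K_g$ is a conservative measure of the discoveries that would have accompanied it. The supremum is universally measurable, which suffices for the expectations below.

The *unused budget* of the layer, and the estimated null weight of its core groups, are

$$
B=\sum_{g\text{ donor}}I_g\left(\frac{\alpha a_g}{N}-\frac{u_gb_g}{u_g+K_g}\right)_{+},
\qquad
N_C=\delta+\sum_{g\text{ core}}a_gI_g . \tag{3.4}
$$

**The final filter.** For each group in each layer, set

$$
\rho_g=\begin{cases}\alpha/N+B/N_C,&g\text{ is a recipient},\\ \alpha/N,&\text{otherwise},\end{cases}
$$

$$
\kappa_g(k)=\begin{cases}\max\{k,\hat k\},&g\text{ is a core group or its layer is reshaped},\\ \hat k,&\text{otherwise}.\end{cases}
$$

The **recycled p-filter** is the filter on all $M$ layers with thresholds

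$$
\tilde\theta_g(k)=\min\{\lambda,\;w_g\rho_g\gamma(\kappa_g(k))\}. \tag{3.5}
$$

Denote its output vector by $\tilde k$ and its rejected hypotheses by $\tilde S$.

### 3.3. Theoretical guarantees

**Theorem 1.** *Suppose that each layer is of type (A), (C) or (D). For any choice of screening layers and constants $\zeta$, the following hold.*

1. *For every $P$, the recycled p-filter is internally consistent and rejects every hypothesis and every group that the p-filter rejects.*
2. *It satisfies $\mathrm{FDR}_u^{(m)}\le\alpha^{(m)}$ for all $m=1,\dots,M$.*

**Special cases.** With no screening layers, $C=[n]$ and $B=0$, so the procedure is the p-filter. Even this case is new when an adaptive layer has overlapping groups. For unit weights, $\Delta$ is the largest number of groups that share one hypothesis, which can be far smaller than the number of groups that meet a given group. For instance, a single layer containing all rows and all columns of a grid has $\Delta=2$. An offset equal to the block size appears in the work of Guo and Sarkar [13] on independent blocks. Here no block structure is needed.

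**Proposition 1.** *Fix $\alpha,\lambda\in(0,1)$. Consider the p-filter with a single adaptive layer of type (A) and unit weights.*

1. *If $\Delta$ is replaced by $\max_g a_g=1$, the FDR can be at least $\lambda/2$, however small $\alpha$ is.*
2. *For every integer $d\ge1$ and every $\varepsilon\in(0,1)$, there is an instance with $\Delta=d$ in which replacing $\Delta$ by $(1-\varepsilon)d$ gives $\mathrm{FDR}>\alpha$.*

To quantify the gain in power, consider a sequence of problems with $n\to\infty$, as follows.

- The number $M\ge2$, the levels $\alpha=\alpha_1,\alpha_2,\dots,\alpha_M$ and a common $\lambda$ are fixed. All layers are adaptive, and all weights equal one.
- The base $p$-values are independent, and the nulls are uniform.
- Layer 1 consists of the singletons and is of type (A).
- Each layer $m\ge2$ is a screening layer that splits $[n]$ into $G_m$ disjoint groups of size $s_m=n/G_m$. Of these, $L_m$ are non-null, where $L_m\to\infty$ and $L_m/G_m\to0$.

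The *active region* $\mathcal A$ consists of the indices whose screening groups are all non-null. It contains every non-null hypothesis. Let $O_{\alpha'}$ be the output of adaptive BH at level $\alpha'$, run on $\mathcal A$ alone. Explicitly, it is the set

$$
\big\{i\in\mathcal A:P_i\le\min\{\lambda,\alpha'k/N_{\mathcal A}\}\big\},
\qquad
N_{\mathcal A}=\frac{1+\#\{i\in\mathcal A:P_i>\lambda\}}{1-\lambda},
$$

for the largest $k$ at which this set has at least $k$ elements. We abbreviate "with probability tending to one" to w.h.p.

**Theorem 2.** *In this setting, the following hold.*

1. *(Fisher screening.) Let the screening layers be of type (D), with Fisher $p$-values, $\zeta^{(m)}=G_m^{-2}$, and the reshaping $\beta(k)=\min\{\lfloor k\rfloor,G_m\}/\sum_{j\le G_m}j^{-1}$ of [4]. Let $s_2\ge(\log n)^2$. Suppose that w.h.p. every non-null screening group has $Q_h\le\zeta^{(m)}$, even after any one base $p$-value is set to one. Then $O_{\alpha'}\subseteq\tilde S$ w.h.p. for every fixed $0<\alpha'<\alpha$.*

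2. *(Simes screening.) Let the screening layers be of type (A), with $\zeta^{(m)}=1/(G_m\log n)$. Fix an integer $\ell\ge2$. Suppose that w.h.p. every non-null screening group contains at least $\ell$ non-null $p$-values that are at most $1/(n\log n)$. Then $O_{\alpha'}\subseteq\tilde S$ w.h.p. for every fixed $0<\alpha'<\alpha-\eta$, where*
$$
\eta=\frac1\ell\sum_{m=2}^M\frac{\alpha_m}{1-\alpha_m}.
$$

3. *(Lower bound.) In part 2, let $M=2$, $s_2\to\infty$ and $\eta<\alpha$. Let each non-null screening group contain exactly $\ell$ non-nulls, each with $p$-value zero. Fix $\alpha'$ with $\alpha-(1-\alpha)^2\eta<\alpha'\le\alpha$. Then every procedure that rejects all of $\hat S\cup O_{\alpha'}$ w.h.p. has $\liminf\mathrm{FDR}^{(1)}>\alpha$.*

Part 1 does not require the p-filter to make any discoveries. We now return to the example, using rows and columns as screening layers. *Power* means the fraction of non-nulls rejected.

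**Corollary 1.** *In the example of Section 2, the power of the p-filter tends to zero in probability whenever $0\le\mu\le(\frac25\log n)^{1/2}$. The power of the recycled p-filter tends to one in probability in each of these cases:*

- *Fisher screening, for any $\mu\to\infty$;*
- *Simes screening, for $\mu=(\frac25\log n)^{1/2}$.*

*In both cases its cell-level FDR tends to $\alpha$, provided that $\lambda\ge\alpha/(1-\alpha)$.*

### 3.4. Implementation

The procedure has four steps.

1. Run the p-filter and the screen.
2. In each target layer, find the recipients with $G$ further runs of the screen.
3. Compute (3.3) and (3.4). The quantities $K_g$ require at most $G^2$ runs of the p-filter.
4. Run the filter (3.5).

Each run takes $O(\sum_mG^{(m)})$ iterations, so only $b_g$ needs comment. The proof of Theorem 1 remains valid for any upper bound on $b_g$ that does not change when core $p$-values are lowered.

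For a Simes group, $T_g(x)\ge t$ forces $x_i\ge tv_i/n_g$ for all $i\in A_g$. We may therefore use the smallest $t$ in a fixed grid for which $A_g$ misses $\bar S(P\wedge(tv/n_g))$, or $+\infty$ if there is none. This bound has the required invariance, by the proof of Lemma 1(a) below, and bisection finds it. For singletons it simply rounds $b_g$ up to the grid. With Simes target layers, the procedure thus needs only polynomially many runs of a filter.

## 4. Three lemmas

### 4.1. A stability lemma for the screen

Although the recycled p-filter is not monotone in all the $p$-values, it is monotone in those of the core. The first part of the next lemma is a multilayer relative of the "simple selection rule" property of Benjamini and Bogomolov [2]. From now on, $\kappa_g$ denotes $\kappa_g(\tilde k)$.

**Lemma 1 (Stability).** *Suppose that $P'\preceq P$ differs from $P$ only on $C(P)$.*

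*(a) The sets $\bar S$ and $C$, and hence the core groups and donors, are the same at $P$ and $P'$. So are $b_g$ and $I_g$ for every donor $g$.*

*(b) We have $\rho_g(P')\ge\rho_g(P)$ for every group, and $\tilde k(P')\succeq\tilde k(P)$.*

*Consequently:*

*(c) For every group $g$, the function $\kappa_g$ is nonincreasing in $P_{A_g}$, and $\rho_g(P)\le\rho_g(P^{A_g\to0})$ for all $P$.*

### 4.2. A super-uniformity lemma with a random slope

Part (a) below is due to Blanchard and Roquain [5]; see also [22, Lemma 1(c)]. Part (b) refines [22, Lemma 2(a)], using the same decomposition. It sets only one base $p$-value to zero at a time, which is why the offset $\Delta$ suffices.

**Lemma 2 (Super-uniformity).**

*(a) If $Q$ is super-uniform, $Y\ge0$ is any random variable and $c>0$ is constant, then $\mathbb E[\mathbf 1\{Q\le c\beta(Y)\}/Y]\le c$.*

*(b) Let $g$ be a null group in a layer of type (A). If $Y(P)\ge0$ and $\rho(P)>0$ are nonincreasing in $P_{A_g}$, then*

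$$
\mathbb E\left[\frac{\mathbf 1\{Q_g\le\rho Y\}}{Y}\,\middle|\,P_{-A_g}\right]
\le\sum_{i\in A_g}\frac{v_i}{n_g}\,\mathbb E\big[\rho(P^{i\to0})\mid P_{-A_g}\big].
$$

### 4.3. An inverse moment lemma for overlapping groups

For disjoint sets $A_h$, the following is the inverse binomial bound of [22, Lemma 3].

**Lemma 3 (Inverse moment).** *Let $X_1,\dots,X_n$ be independent. For $h$ in a finite set, let $Y_h\in\{0,1\}$ be a function of $X_{A_h}$ with $\Pr\{Y_h=1\}\ge p>0$. Suppose that the weights $q_h>0$ satisfy $\sum_{h:\,i\in A_h}q_h\le1$ for every $i$. Then*

$$
\mathbb E\left[\frac1{1+\sum_hq_hY_h}\right]\le\frac1{p\,(1+\sum_hq_h)} .
$$

## 5. Proof of Theorem 1

**Containment.** Every group has $\tilde\theta_g(\hat k)\ge\theta_g(\hat k)$. By (F), $\tilde k\succeq\hat k$ and all discoveries of the p-filter are retained. Internal consistency holds for every filter. This proves part 1.

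Since $\tilde k\succeq\hat k$, we have $\kappa_g\le\tilde k$. Every screening group therefore has $\tilde\theta_g(\tilde k)\le\theta_g(\tilde k)$. Applying (F) with the screen as the second filter gives

$$
\hat S\subseteq\tilde S\subseteq\bar S\qquad\text{at every }P. \tag{5.1}
$$

For part 2, fix a layer. Its rejected weight is $\tilde k$, so $\mathrm{FDR}_u=\sum_{g\text{ null}}\mathbb E[F_g]$, where

$$
F_g=\frac{u_g\mathbf 1\{g\text{ rejected}\}}{\tilde k}
\le\frac{u_g\mathbf 1\{Q_g\le w_g\rho_g\gamma(\kappa_g)\}}{\kappa_g}. \tag{5.2}
$$

The right side is almost surely well defined for null $g$, because $\gamma(0)=0$ and $\Pr\{Q_g=0\}=0$.

**Layers of type (C).** Here $\rho_g=\alpha/G$. Lemma 2(a) gives $\mathbb E[F_g]\le\alpha a_g/G$, and these bounds sum to at most $\alpha$.

**Layers of type (A) with overlapping groups.** Here $\rho_g=\alpha/N$, which is nonincreasing in $P$. By Lemmas 1(c) and 2(b),

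$$
\mathbb E[F_g]\le\alpha a_g\sum_{i\in A_g}\frac{v_i}{n_g}\,\mathbb E\left[\frac1{N(P^{i\to0})}\right].
$$

Without adaptivity, $N=G$ and we are done. With adaptivity, let $J_i$ be the set of null groups that do not contain $i$. Then

$$
N(P^{i\to0})\ge\frac{\Delta}{1-\lambda}\Big(1+\sum_{h\in J_i}\frac{a_h}{\Delta}\mathbf 1\{Q_h>\lambda\}\Big).
$$

Apply Lemma 3 to the null base $p$-values, with $q_h=a_h/\Delta$ and $p=1-\lambda$. The groups containing $i$ have total weight at most $\Delta$, so

$$
\mathbb E\left[\frac1{N(P^{i\to0})}\right]\le\frac1{\Delta+\sum_{h\in J_i}a_h}\le\frac1{\sum_{h\text{ null}}a_h}.
$$

Summing over null $g$ gives $\mathrm{FDR}_u\le\alpha$.

**Layers of type (A) or (D) with disjoint groups.** For null $g$, the vector $P_{A_g}$ is independent of $P_{-A_g}$. Let $\pi_g$ be its law, and define

$$
e_g=\int F_g(x,P_{-A_g})\,d\pi_g(x).
$$

Since $I_g$ is independent of $e_g$ and has mean at least one,

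$$
\mathrm{FDR}_u=\sum_{g\text{ null}}\mathbb E[e_g]\le\mathbb E\Big[\sum_{g\text{ null}}I_ge_g\Big]. \tag{5.3}
$$

We show that the last sum is at most $\alpha$ at every $P$. Bounding each conditional contribution separately follows Fithian and Lei [10]. The leave-one-out accounting with $I_g$ is familiar from weighted Storey procedures [16, 17].

Fix $P$, and put $Z=N-\delta$ and $Z_C=N_C-\delta$. If $Z=0$, every $I_g$ vanishes, so assume $Z>0$.

*Step 1: a bound for every null group.* By (5.2), Lemma 1(c) and Lemma 2, applied with $P_{-A_g}$ held fixed,

$$
e_g\le a_g\,\rho_g(P^{A_g\to0}). \tag{5.4}
$$

Setting $P_{A_g}$ to zero changes only the term $a_gI_g$ in (3.1), and lowers it by at most $\delta$. Hence

$$
N(P^{A_g\to0})\ge Z. \tag{5.5}
$$

In particular, $e_g\le\alpha a_g/Z$ unless $g$ is a recipient.

*Step 2: donors.* For each donor $g$ at $P$, let

$$
d_g=\frac{u_gb_g(P)}{u_g+\hat k(P^{A_g\to1})}.
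$$

We claim that $e_g\le d_g$ when $g$ is null. Suppose that $g$ is rejected at the vector $P^x=(x,P_{-A_g})$. By (5.1) and monotonicity, $A_g$ meets $\bar S(P^x)\subseteq\bar S(P\wedge x)$. Thus $T_g(x)\le b_g(P)$.

At $P^x$, the recycled filter also rejects every group that the p-filter rejects at $P^{A_g\to1}\succeq P^x$. These groups have total weight $\hat k(P^{A_g\to1})$. They do not include $g$, because $\hat S(P^{A_g\to1})\subseteq\bar S(P)$, which misses $A_g$. It follows that

$$
F_g(P^x)\le\frac{u_g\mathbf 1\{T_g(x)\le b_g(P)\}}{u_g+\hat k(P^{A_g\to1})}.
$$

Integrating over $x$, with $P$ fixed, proves the claim by super-uniformity.

*Step 3: recipients.* Define

$$
B^*=\sum_{h\text{ donor}}I_h\Big(\frac{\alpha a_h}{Z}-d_h\Big)_+ .
$$

Let $g$ be a recipient, and put $P'=P^{A_g\to0}$. Since $A_g\subseteq C(P)$, Lemma 1(a) shows that the donors and their values $b_h,I_h$ are the same at $P'$ as at $P$. Choosing $g$ in the minimum that defines $K_h$ gives

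$$
K_h(P')\le\hat k(P^{A_h\cup A_g\to1})\le\hat k(P^{A_h\to1}).
$$

Together with (5.5), this yields $B(P')\le B^*$. The core groups are also unchanged, so the argument for (5.5) gives $N_C(P')\ge Z_C$. If $g$ is null and $I_g>0$, then $Z_C>0$, and (5.4) becomes

$$
e_g\le\frac{\alpha a_g}{Z}+\frac{a_gB^*}{Z_C}.
$$

*Step 4: summation.* For each null $g$ with $I_g>0$, the three steps show that $e_g$ is at most

$$
\frac{\alpha a_g}{Z}
+\mathbf 1\{g\text{ recipient}\}\frac{a_gB^*}{Z_C}
-\mathbf 1\{g\text{ donor}\}\Big(\frac{\alpha a_g}{Z}-d_g\Big)_+ .
$$

This expression is nonnegative for every group with $I_g>0$, null or not. We may therefore multiply by $I_g$ and sum over all such groups. Recipients are core groups, so their weights $a_gI_g$ sum to at most $Z_C$. Consequently,

$$
\sum_{g\text{ null}}I_ge_g\le\alpha+B^*-B^*=\alpha .
$$

By (5.3), the proof is complete. ∎

## 6. Proofs of the lemmas

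### 6.1. Proof of the stability lemma

**Part (a).** A screening group that contains no changed coordinate keeps its $p$-value. Any other screening group $h$ meets $C(P)$, so

$$
Q_h(P')\le Q_h(P)\le\min\{\theta_h(\bar k(P)),\zeta\}\le\lambda .
$$

Hence $N$ is unchanged in every screening layer, and so are the functions $\theta_h$. Moreover, at each $k\succeq\bar k(P)$, the same screening groups pass under $P$ and $P'$.

Monotonicity gives $\bar k(P')\succeq\bar k(P)$. The vector $\bar k(P')$ is therefore feasible under $P$, so the two vectors are equal. It follows that $\bar S$ and $C$ are unchanged.

A donor $g$ is disjoint from $C(P)$, so $I_g$ is unchanged. For any $x$, the vectors $P'\wedge x\preceq P\wedge x$ differ only on $C(P)\subseteq C(P\wedge x)$. What we have just proved then gives $\bar S(P'\wedge x)=\bar S(P\wedge x)$. Thus $b_g$ is unchanged.

**Part (b).** In passing from $P$ to $P'$, the core groups stay the same, and $N$ and $N_C$ cannot increase. The quantities $\hat k$ and $K_g$ cannot decrease, and every recipient remains a recipient. By part (a), $B$ cannot decrease. Therefore no $\rho_g$ and no threshold $\tilde\theta_g(k)$ decreases. Since no group $p$-value increases, (F) gives $\tilde k(P')\succeq\tilde k(P)$.

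**Part (c).** We first treat $\rho_g$. If $g$ is a recipient, then $A_g\subseteq C(P)$, and part (b) applies to $P'=P^{A_g\to0}$. Otherwise $\rho_g=\alpha/N$ at both vectors, and $N$ is nondecreasing in $P$.

The assertion about $\kappa_g$ concerns layers of type (A) only. It is neither claimed nor used for reshaped layers, where Lemma 2(a) requires no monotonicity. In a layer of type (A), $\kappa_g$ equals $\tilde k$ for a core group and $\hat k$ otherwise. Let $P'\preceq P$ differ only on $A_g$.

- If $g$ is a core group at $P$, parts (a) and (b) give $\kappa_g(P')=\tilde k(P')\ge\tilde k(P)=\kappa_g(P)$.
- If it is not, then $\kappa_g(P)=\hat k(P)\le\hat k(P')\le\kappa_g(P')$. ∎

### 6.2. Proof of the super-uniformity lemma

Only part (b) needs proof. We start with a one-dimensional fact from [5]: if $U$ is super-uniform and $f\ge0$ is nonincreasing, then

$$
\mathbb E\big[\mathbf 1\{U\le f(U)\}/f(U)\big]\le1. \tag{6.1}
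$$

Indeed, let $t^*=\sup\{t\in[0,1]:t\le f(t)\}$. On the event $U\le f(U)$, we have $U\le t^*\le f(U)$. This event has probability at most $t^*$, which gives (6.1).

Now let $r\in\{0,\dots,n_g\}$ be the largest integer such that at least $r$ indices $i\in A_g$ satisfy $P_i\le f_i$, where $f_i=v_ir\rho Y/n_g$. By maximality, exactly $r$ indices do so. Also, $Q_g\le\rho Y$ if and only if $r\ge1$. Since null $p$-values are almost surely positive,

$$
\frac{\mathbf 1\{Q_g\le\rho Y\}}{Y}
=\sum_{i\in A_g}\frac{v_i}{n_g}\,\rho\,\frac{\mathbf 1\{P_i\le f_i\}}{f_i}
\le\sum_{i\in A_g}\frac{v_i}{n_g}\,\rho(P^{i\to0})\,\frac{\mathbf 1\{P_i\le f_i\}}{f_i}.
$$

The functions $r$ and $f_i$ are nonincreasing in $P_i$. Condition the $i$th term on $P_{-i}$ and apply (6.1). ∎

### 6.3. Proof of the inverse moment lemma

Finner's inequality [9] states that, under our condition on the $q_h$, any nonnegative functions $W_h$ of $X_{A_h}$ satisfy

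$$
\mathbb E\prod_hW_h^{q_h}\le\prod_h(\mathbb EW_h)^{q_h}.
$$

For $x\in(0,1)$, take $W_h=x^{Y_h}$, whose mean is at most $1-p+px$. With $q=\sum_hq_h$, we obtain

$$
\mathbb E\left[\frac1{1+\sum_hq_hY_h}\right]
=\int_0^1\mathbb E\big[x^{\sum_hq_hY_h}\big]dx
\le\int_0^1(1-p+px)^q\,dx\le\frac1{p(1+q)}. \qquad∎
$$

## 7. Proofs of the results on sharpness and power

### 7.1. Proof of Proposition 1

In both examples, all base $p$-values are null, uniform and independent.

For part 1, take $n=G+1$ and $A_g=\{g,n\}$, with $G\ge\lambda/(\alpha(1-\lambda))$. If $P_n\le\lambda/2$, then every $Q_g\le\lambda$. With offset one, $N=1/(1-\lambda)$, so every group is selected at $k=G$. Hence $\mathrm{FDR}\ge\lambda/2$.

For part 2, let the layer contain $d$ copies of each of the $n$ singletons. After dividing $k$ and $N$ by $d$, the procedure is adaptive BH with

$$
N=\frac{1-\varepsilon+\#\{i:P_i>\lambda\}}{1-\lambda}.
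$$

Let $R_1$ and $N_1$ be its number of rejections and its value of $N$ at $P^{1\to0}$. Hypothesis 1 is rejected exactly when $P_1\le\min\{\lambda,\alpha R_1/N_1\}$, and there are then $R_1$ rejections. By symmetry,

$$
\mathrm{FDR}=n\,\mathbb E\big[\min\{\lambda/R_1,\;\alpha/N_1\}\big].
$$

Here $N_1=(1-\varepsilon+X)/(1-\lambda)$ and $R_1\le n-X$, where $X\sim\mathrm{Bin}(n-1,1-\lambda)$. Since $\alpha<1$, Hoeffding's inequality shows that $\alpha R_1/N_1\le\lambda$ outside an event of probability $O(e^{-cn})$, for some $c>0$. Furthermore,

$$
\mathbb E\frac1{1-\varepsilon+X}\ge\mathbb E\frac1{1+X}+\frac{\varepsilon}{n^2}
=\frac{1-\lambda^n}{n(1-\lambda)}+\frac{\varepsilon}{n^2}.
$$

As $1/N_1$ is bounded, we get

$$
\mathrm{FDR}\ge\alpha(1-\lambda^n)+\alpha(1-\lambda)\varepsilon/n-O(ne^{-cn}),
$$

which exceeds $\alpha$ for large $n$. ∎

### 7.2. Proof of Theorem 2

Put $G_1=n$. In each layer, the null group $p$-values are independent and uniform; for Simes $p$-values this is the result of [23]. The non-null groups form a vanishing fraction of each layer. Hence

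$$
N^{(m)}=G_m(1+o_P(1)),\qquad\text{and always}\qquad N^{(m)}\le 2G_m/(1-\lambda). \tag{7.1}
$$

We prove parts 1 and 2 together.

**Step 1: reduction to a bound on $B$.** By (7.1), for large $n$ every screening group has $\zeta^{(m)}\le\theta_h(1)$ at every data vector. Since $G_m\zeta^{(m)}\to0$, w.h.p. no null screening group has $Q_h\le\zeta^{(m)}$.

Also, w.h.p. every non-null screening group has $Q_h\le\zeta^{(m)}$ at every vector $P^{i\to1}$. In part 1 this is assumed. In part 2 it follows from $\ell\ge2$ and $Q_h\le s_m\min_{j\in A_h}P_j$.

On these events, $(1,\dots,1)$ is feasible for the screen at each $P^{i\to1}$, and

$$
\mathcal A\subseteq C(P^{i\to1})\subseteq C(P)\subseteq\mathcal A .
$$

So every $i\in\mathcal A$ is a recipient, and $N_C=N_{\mathcal A}$.

In part 2, at any data vector, the p-filter selects at $(1,\dots,1)$ every hypothesis whose $p$-value is at most $1/(n\log n)$. It therefore rejects all such hypotheses. With $L=\max_{m\ge2}L_m$, it follows that w.h.p.

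$$
\hat k\succeq(1,\dots,1),\qquad K_j\ge\ell L-2\quad\text{for every donor }j. \tag{7.2}
$$

In both parts, the non-null screening groups thus pass the recycled filter at $k^{(m)}=1$. Indeed, $\kappa_h(1)\ge1$, by reshaping in part 1 and by (7.2) in part 2.

If $B\ge\alpha'$ and $O_{\alpha'}$ is nonempty, the recycled filter selects all of $O_{\alpha'}$ at $(|O_{\alpha'}|,1,\dots,1)$. This vector is then feasible, so $O_{\alpha'}\subseteq\tilde S$. It remains to show that $B\ge\alpha'$ w.h.p.

**Step 2: the screening thresholds.** Fix $c_m>\alpha_m/(1-\alpha_m)$, and put $t_m=c_mL_m/G_m\to0$. Let $V(t)$ count the null groups of layer $m$ with $Q_h\le t$. The process $V(t)/t$ is a martingale as $t$ decreases. Since $G_mt_m\to\infty$, Doob's $L^2$ inequality gives

$$
\sup_{t_m\le t\le1}\frac{V(t)}{G_mt}\le1+o_P(1).
$$

Consider any vector that differs from $P$ in at most one coordinate. At that vector, the final threshold $t$ of the screen in layer $m$ satisfies

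$$
\Big(N^{(m)}(P)-\frac1{1-\lambda}\Big)t\le\alpha_m\big(L_m+1+V(t)\big), \tag{7.3}
$$

because $\gamma(k)\le k$. If $t\ge t_m$, division by $G_mt$ gives $1\le\alpha_m(1+1/c_m)+o_P(1)$, with an error term that does not depend on the vector. This contradicts the choice of $c_m$. So w.h.p. all these thresholds are below $t_m$.

On that event, for each group $h$ of layer $m$, each $j\in A_h$ and each $x\in[0,1]$ applied to coordinate $j$,

$$
Q_h(P\wedge x)>t_m\quad\Longrightarrow\quad j\text{ is a donor and }b_j\le x. \tag{7.4}
$$

**Step 3: Fisher screening.** For a null group $h$ in layer 2, the statistic $W_h=-\sum_{i\in A_h}\log P_i$ has the $\mathrm{Gamma}(s_2,1)$ law. Replacing one $P_j$ by $\min\{P_j,n^{-2}\}$ increases it by at most $2\log n\le2\sqrt{s_2}$.

Let $q$ be the upper $t_2$-quantile of this law. Since $t_2\to0$ and $s_2\to\infty$, the central limit theorem gives $(q-s_2)/\sqrt{s_2}\to\infty$. Hence $\Pr\{W_h+2\sqrt{s_2}\ge q\}\to0$.

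By Markov's inequality and (7.4), all but $o_P(n)$ indices are donors with $b_j\le n^{-2}$. Equations (3.4) and (7.1) now give $B\ge\alpha-o_P(1)$. This proves part 1.

**Step 4: Simes screening.** Let $U$ be the set of indices whose group in every screening layer $m$ has $Q_h\le t_m$. Using layer 2, we have $|U|\le s_2(L_2+V(t_2))=o_P(n)$. W.h.p., every $j\notin U$ is a donor and belongs to a null group $h$, in some layer $m$, with $Q_h>t_m$.

For each null group $h$ of layer $m$, define

$$
r_h=\max\big\{r\in[s_m]:\ \#\{i\in A_h:P_i\le t_mr/s_m\}\ge r-1\big\}.
$$

Suppose that $Q_h>t_m$, $j\in A_h$ and $x>t_mr_h/s_m$. We claim that $Q_h(P\wedge x)>t_m$. Otherwise, for some $r$, at least $r$ coordinates of $P\wedge x$ in $A_h$ are at most $t_mr/s_m$. This forces $r\le r_h$, and so $x>t_mr/s_m$. The same $r$ coordinates of $P$ then satisfy the bound, which contradicts $Q_h>t_m$. By (7.4), we conclude that $b_j\le t_mr_h/s_m$.

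A union bound gives

$$
\Pr\{r_h=r\}\le\binom{s_m}{r-1}\Big(\frac{t_mr}{s_m}\Big)^{r-1}\le t_m^{r-1}\frac{r^r}{r!}\le e\,(et_m)^{r-1}.
$$

Hence $\mathbb E[r_h-1]=O(t_m)$. Let $\bar I_h$ be the average of the elementary quantities $I_j$ over $j\in A_h$. Over the null groups of a layer, these averages are independent, have mean one, and are at most $1/(1-\lambda)$. Therefore, w.h.p.,

$$
\sum_{j\notin U}I_jb_j\le\sum_{m\ge2}t_m\sum_{h\text{ null}}r_h\bar I_h=(1+o_P(1))\sum_{m\ge2}c_mL_m .
$$

Combining this with (7.1) and (7.2), we obtain

$$
B\ge\sum_{j\notin U}I_j\Big(\frac{\alpha}{N}-\frac{b_j}{\ell L-1}\Big)
\ge\alpha-\frac1\ell\sum_{m\ge2}c_m-o_P(1).
$$

Taking each $c_m$ close to $\alpha_m/(1-\alpha_m)$ proves part 2.

**Step 5: the lower bound.** The condition on $\alpha'$ implies

$$
\frac{\alpha}{1-\alpha}-\frac{\alpha'}{1-\alpha'}\le\frac{\alpha-\alpha'}{(1-\alpha)^2}<\eta .
$$

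We can therefore choose $0<y<\ell\eta$ and $0<z<\ell\alpha'/(1-\alpha')$ with $(y+z)/\ell>\alpha/(1-\alpha)$. Write $L=L_2$.

The number $V_1$ of null groups in layer 2 that contain a $p$-value at most $yL/n$ is $yL(1+o_P(1))$. Each of them has Simes $p$-value at most $yL/G_2$. At the vector $(\ell L+V_1,\,L+V_1)$, the two thresholds of the p-filter are asymptotic to

$$
\alpha(\ell+y)L/n\qquad\text{and}\qquad\alpha_2(1+y)L/G_2 .
$$

These exceed $yL/n$ and $yL/G_2$, because $y<\ell\eta<\ell\alpha$ and $y<\alpha_2/(1-\alpha_2)$. The vector is thus feasible w.h.p., and $\hat S$ contains at least $V_1$ nulls outside $\mathcal A$.

Inside $\mathcal A$, the number $V_2$ of null $p$-values at most $z/s_2$ is $zL(1+o_P(1))$. Also, $N_{\mathcal A}=Ls_2(1+o_P(1))$. Since $\alpha'(\ell+z)>z$ and $z/s_2\to0$, the set $O_{\alpha'}$ contains all these nulls w.h.p.

There are only $\ell L$ non-nulls. Any superset of $\hat S\cup O_{\alpha'}$ therefore has false discovery proportion at least $(y+z)/(\ell+y+z)-o_P(1)$. The constant in this bound exceeds $\alpha$. ∎

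### 7.3. Proof of Corollary 1

There are $n_1=n^{3/4}/2$ non-nulls, and $\mathcal A$ is the block. Let $H$ be the distribution function of a non-null $p$-value. It increases with $\mu$. For $\mu^2=\frac25\log n$ and fixed $y>1/5$, the Gaussian tail estimate gives

$$
H\big(n^{-y+o(1)}\big)=n^{-(\sqrt y-1/\sqrt5)^2+o(1)}. \tag{7.5}
$$

**The p-filter.** The argument of (7.3), applied to its first layer, shows that its cell threshold is $O_P(n_1/n)=O_P(n^{-1/4})$. By (7.5) with $y=1/4$, its power tends to zero.

**The condition for Simes screening.** In a non-null row or column, the number of non-null $p$-values at most $1/(n\log n)$ is binomial with mean $n^{3/8-(1-1/\sqrt5)^2+o(1)}$. The limiting exponent is positive. Chernoff and union bounds show that Theorem 2(2) applies for every fixed $\ell$.

**The condition for Fisher screening.** By stochastic monotonicity, it suffices to check the condition at $\mu=1$. Put $s=\sqrt n$, and omit any one entry from a non-null row or column. The Fisher statistic $W$ is then a sum of $s-1$ independent nonnegative variables $W_i$ with bounded second moments. Its mean is at least $s+2cs^{3/4}$, for some $c>0$ and all large $s$.

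The inequality $e^{-t}\le1-t+t^2/2$, valid for $t\ge0$, gives the Chernoff bound

$$
\Pr\{W\le\mathbb EW-x\}\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EW_i^2}\Big).
$$

Thus $W\ge s+cs^{3/4}$ except with probability at most $e^{-c'\sqrt s}$. The $\mathrm{Gamma}(s,1)$ upper tail at this point is at most $e^{-c''\sqrt s}$, which is below $s^{-2}$ for large $s$. A union bound over the at most $2n$ pairs of a group and an entry verifies the condition of Theorem 2(1).

**The conclusion.** In both cases, $O_{\alpha'}\subseteq\tilde S$ w.h.p. for every $0<\alpha'<\alpha$. Since $\mu\to\infty$, we have $N_{\mathcal A}=n_1(1+o_P(1))$.

Fix $0<t<\min\{\lambda,\alpha'/(1-\alpha')\}$. The block contains $n_1(1-o_P(1))$ non-nulls and $tn_1(1+o_P(1))$ nulls with $p$-value at most $t$. As $\alpha'(1+t)>t$, they all belong to $O_{\alpha'}$ w.h.p. Hence the power tends to one, and $\liminf\mathrm{FDR}^{(1)}\ge t/(1+t)$.

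If $\lambda\ge\alpha/(1-\alpha)$, this lower bound can be made arbitrarily close to $\alpha$. Theorem 1 supplies the matching upper bound. ∎

## 8. Discussion and extensions

Later multilayer methods have mainly widened the class of statistics that can be used. They include the multilayer knockoff filter and generalized p-filter [18], Multi-Focus BH [19] and the e-filter [11]. They do not transfer budget from discarded hypotheses. Bogomolov [6] extended the group super-uniformity lemma to other combination rules. In a layer with disjoint groups, our proof uses the Simes form only through an inequality of that kind.

The closest uniform improvements are recent. Goeman [12] improves BH by e-closure. Ignatiadis, Wang and Ramdas [17] improve single-layer adaptive procedures, including the weighted one of [22], by amounts that they describe as small. Ramdas [21] introduces anchoring and remarks that it extends to the p-filter, without developing that case. For BH, anchoring spends the budget of the non-null hypotheses, so little gain is expected when signals are sparse. Our procedure spends the budget of discarded hypotheses, most of which are null, and Corollary 1 shows its effect in a sparse problem. We do not claim pointwise domination of those refinements.

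Moving unused error between hypotheses has a history in familywise error control [8], from which we borrow the word "recycling". Donation between e-values appears in [25]. Methods for testing within selected groups [2, 14] control selective or conditional error rates. Data-dependent weighting [7, 15, 16, 20] can also give large gains by concentrating on promising groups. To our knowledge, none of these methods retains all discoveries of the p-filter together with its guarantee in every layer.

Our results have three limitations. Recycling needs independence between the groups of a target layer, so the positive-dependence part (b) of [22, Theorem 3.1] is not improved, and a layer of type (C) gains only through other layers. The group $p$-values must be monotone functions of the base $p$-values. Finally, the screening layers must be chosen in advance. It would be useful to know whether they can be chosen from the data while Theorem 1 is preserved.
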